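# The Limits of Pruning: Query Requirements for Learning Simulation-Based Games with Unknown Common Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Cousins, Mishra, Areyan Viqueira, and Greenwald learn a uniform $\varepsilon$-approximation of a simulation-based game by progressive sampling with pruning (PSP), at a query cost governed by the sum of the utility variances. We determine how far this cost can fall when the utilities share linear factors that the learner does not know. We consider classes of bounded games defined by how much variance a given number of factors can explain. For every such class, we find the minimax query complexity, up to polylogarithmic factors, both for unrestricted algorithms and for *blind* ones, which choose the profiles to simulate before each random condition is drawn. PSP remains blind under any pruning rule based on past observations, and under any estimator.

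The two answers can differ polynomially. Suppose that a game has $N\ge\varepsilon^{-2}$ utilities of unit range, whose covariance has rank at most $1/\varepsilon$. Up to polylogarithmic factors, the worst-case number of queries per utility is then $\varepsilon^{-2}$ for PSP, $\varepsilon^{-3/2}$ for the best blind algorithm, and $\varepsilon^{-1}$ for the best unrestricted one. Our lower bounds hold even when only the optimal welfare, or the set of pure equilibria, is to be approximated. In each model, one algorithm attains the bound for all the classes at once.

## 1 Introduction

Many strategic settings are easier to simulate than to write down. Empirical game-theoretic analysis (EGTA) studies such *simulation-based games* [17]. The analyst draws a random condition, such as the bidders' values in an auction, and asks a simulator for the players' utilities at some strategy profile under that condition.

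Cousins et al. [3] distinguish two costs of this process. *Data complexity* counts conditions, and *query complexity* counts simulator calls. They show that estimating every expected utility suffices for learning every Lipschitz property of a game. For utilities of unit range, their algorithm PSP reaches accuracy $\varepsilon$ with
$$\tilde O\!\left(\frac1\varepsilon+\frac{\|v\|_\infty}{\varepsilon^2}\right)\text{ conditions}\qquad\text{and}\qquad \tilde O\!\left(\frac{|S|}\varepsilon+\frac{\|v\|_{1,\infty}}{\varepsilon^2}\right)\text{ queries}.$$
Here $S$ is the set of profiles, $\|v\|_\infty$ is the largest utility variance, and $\|v\|_{1,\infty}$ sums the largest variance at each profile. They argue that these bounds are nearly optimal, and propose new pruning criteria as the way to further savings.

Their optimality argument takes the worst case over the dependence among utilities. Yet utilities observed under the same condition are often driven by a few common factors. A learner could exploit these factors, but a black-box simulator does not reveal them, and discovering them costs queries. We ask how much can be saved after paying this cost, and how much of the saving is available through pruning.

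One quantity answers both questions. Suppose that we may choose up to $K$ linear factors, paying one unit for each factor and one for each utility whose residual variance exceeds $t$. Let $F(t,K)$ be the least total payment. For games with $N$ utilities of unit range, consider any class defined by upper bounds on $F$. Up to polylogarithmic factors, its query complexity is the largest value in the class of
$$\frac N\varepsilon+\sup_{t>0}\frac{t}{\varepsilon^2}\,F\bigl(t,\kappa(t)\bigr),$$
where the *factor budget* $\kappa$ depends on the kind of algorithm. The guarantee for PSP has the same form, with no factors.

| Algorithm | Budget $\kappa(t)$ | Queries per utility, for rank $\le 1/\varepsilon$ and $N\ge\varepsilon^{-2}$ |
|---|---|---|
| PSP | $0$ | $\tilde\Theta(\varepsilon^{-2})$ |
| Best blind, or best pruning | $t^2/\varepsilon^2$ | $\tilde\Theta(\varepsilon^{-3/2})$ |
| Best unrestricted | $t/\varepsilon^2$ | $\tilde\Theta(\varepsilon^{-1})$ |

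The budgets have a simple interpretation. A utility with residual variance $t$ needs about $m=t/\varepsilon^2$ queries of its own. Placed at well-chosen conditions, these queries can fit about $m$ coefficients. Placed at random conditions, they fit $k$ coefficients with squared error about $k/m$, which is below $t$ only if $k\le t^2/\varepsilon^2$.

Our results are as follows.

- We prove the lower bounds in the last two rows. They also apply to approximating the optimal welfare and the set of pure equilibria, so pruning rules tailored to these properties cannot avoid them.
- We give one algorithm, with a pruning mode and an unrestricted mode, that attains both bounds up to polylogarithmic factors. It knows only the utility range, and it keeps the data complexity bound of PSP up to such factors.
- We show that the largest gap between the two models, over these classes, is $\tilde\Theta(\varepsilon^{-1/2})$.

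**Related Work.** Uniform approximation of empirical games was studied by Tuyls et al. [15]. Areyan Viqueira et al. [1] and Mishra et al. [11] prune profiles using variance and regret. These algorithms estimate each utility from its own samples.

Sharing samples across related expectations is an established idea in simulation. The closest precedents for our estimator are Heinrich's multilevel method for parametric integrals [7] and the reduced-basis control variates of Boyaval and Lelièvre [2]. Schaden and Ullmann [14] and Croci et al. [4] optimize linear estimators for a given covariance, and Xu et al. [18] learn the dependence while estimating one target mean. Saad et al. [13] adapt to unknown covariance in best-arm identification, in a protocol that is essentially our blind model. To our knowledge, earlier work neither determines the cost of estimating all the means under unknown factors, nor separates blind from unrestricted sampling for this task.

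Several of our tools are borrowed. Random-sign lower bounds for integration go back to Bakhvalov (see [12]). Reading a few vectors in full and fitting the others from sampled entries follows Krishnamurthy and Singh [9]. Our volume argument is of the kind used for reduced bases [5], our sampled regression follows [16, 8], and repeated halving comes from discrepancy theory [10].

## 2 Learning Framework

Fix a set of players $P$ and a finite set of pure profiles $S$. There are $N=|P||S|$ utility indices $i=(p,s)$. A game $\Gamma$ consists of a distribution $\mathscr D$ over conditions $y$, and a utility $X_i(y)$ for each index. We write $\mu_i$ and $v_i$ for its mean and variance.

**Assumption 1.** Every player has at least two strategies, all utilities lie in $[-\frac12,\frac12]$, $0<\varepsilon\le\frac1{80}$, and $0<\delta\le\frac14$.

This assumption holds throughout. For utilities of range $c$, divide them and $\varepsilon$ by $c$. The symbols $\tilde O$ and $\tilde\Theta$ hide fixed powers of $\log(N/(\varepsilon\delta))$. In particular, they hide $|P|\le\log_2N$.

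**Algorithms.** An algorithm may draw independent conditions from $\mathscr D$. A query names a profile and a condition already drawn, and returns all the players' utilities there.

**Definition 2.1 (Correct Algorithm).** An algorithm is *correct* if, on every game, it outputs $\hat\mu$ with $\|\hat\mu-\mu\|_\infty\le\varepsilon$ with probability at least $1-\delta$.

**Definition 2.2 (Blind and Pruning Algorithms).** An algorithm is *blind* if it works in steps $r=1,2,\dots$ of the following form. Using everything seen so far, it either stops or chooses $A_r\subseteq S$. A fresh condition is then drawn, and exactly the profiles in $A_r$ are queried at it. A blind algorithm is a *pruning algorithm* if $A_1\supseteq A_2\supseteq\cdots$.

The output may be any function of the observations. What a blind algorithm cannot do is inspect a condition and then decide which further profiles to simulate under it.

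**Common Factors.** We regard the centered utilities $X_i-\mu_i$ as vectors in the Hilbert space of mean-zero, square-integrable functions of $y$. Squared distance from a subspace $V$ is then the variance left after regression on $V$.

**Definition 2.3 (Factor Complexity).** For real $t>0$ and $K\ge0$, let
$$F_\Gamma(t,K)=\min_{\dim V\le K}\Bigl(\dim V+\#\{i:\operatorname{dist}^2(X_i-\mu_i,V)>t\}\Bigr).$$
Write $\Gamma'\preceq\Gamma$ if $F_{\Gamma'}\le F_\Gamma$ everywhere. A *factor class* is a nonempty set of games that is closed downward under $\preceq$.

The function $F_\Gamma$ is nonincreasing in both arguments, is at most $N$, and vanishes for $t\ge\frac14$. The value $F_\Gamma(t,0)$ counts the variances above $t$, and $\sup_tF_\Gamma(t,N)$ is the rank of the covariance matrix. Thus bounds on the sorted variances, or on the rank, define factor classes.

**Definition 2.4 (Query Rates).** Let $\kappa_0(t)=0$, $\kappa_{\rm blind}(t)=t^2/\varepsilon^2$, and $\kappa_{\rm all}(t)=t/\varepsilon^2$. For each of these subscripts $\star$, let
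$$B_\star(\Gamma)=\sup_{t>0}\frac t{\varepsilon^2}F_\Gamma\bigl(t,\kappa_\star(t)\bigr).$$

**Observation 2.1.** Every game satisfies
$$B_{\rm all}\le B_{\rm blind}\le B_0\le\frac{\sum_iv_i}{\varepsilon^2}\le(1+\ln N)B_0\qquad\text{and}\qquad B_{\rm blind}\le\frac{\sqrt{NB_{\rm all}}}{\varepsilon}.$$

Since $\|v\|_{1,\infty}\le\sum_iv_i\le|P|\,\|v\|_{1,\infty}$, the query bound of [3] is $\tilde\Theta(N/\varepsilon+B_0)$. The appendices contain all proofs.

## 3 Lower Bounds

Our lower bounds concern a task that is easier than uniform approximation.

**Definition 3.1 (Detector).** A *detector* answers "zero" with probability at least $\frac34$ on every game with $\mu=0$. It does so with probability at most $\frac14$ on every game in which one expected utility of player 1 is at least $5\varepsilon$ and all other expected utilities are zero.

An algorithm that performs any of the following tasks with probability $\frac34$ yields a detector with the same queries:

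1. estimating all expected utilities to within $\varepsilon$;
2. estimating the optimal welfare $\max_s\sum_p\mu_{(p,s)}$ to within $\varepsilon$;
3. listing a set of pure profiles that contains all pure Nash equilibria and only $4\varepsilon$-equilibria.

For the third task, answer "zero" when every profile is listed. This works because a profile from which player 1 can deviate to the exceptional one has regret at least $5\varepsilon$.

**Lemma 3.1 (Range Term).** There is a game with identically zero utilities on which every detector makes at least $|S|/(40\varepsilon)$ queries in expectation.

**Shock Games.** The main construction has $d$ kinds of shock, which together occur with probability $\eta$. Each profile responds to each shock with an unknown sign. A detector must read a constant fraction of these signs, since otherwise a small imbalance could escape it. If shocks are rare, a blind algorithm spends $1/\eta$ queries for each sign that it reads.

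**Lemma 3.2 (Shock Games).** Let $20\varepsilon\le t\le\frac14$ and $1\le n\le|S|$. Every detector makes at least $nt/(6400\varepsilon^2)$ expected queries on some game in which

- at most $n$ utilities are nonconstant;
- every variance is at most $t$; and
- the covariance has rank at most $\kappa_{\rm all}(t)$.

If the detector is blind, the rank can be taken to be at most $\kappa_{\rm blind}(t)$.

With the right $n$, these games lie below any given game in the order $\preceq$. This gives our main lower bound.

**Theorem 3.1 (Lower Bounds).** There is an absolute constant $c_0>0$ with the following property. For every game $\Gamma$ and every detector, there is a game $\Gamma'\preceq\Gamma$ on which the expected number of queries is at least
$$\frac{c_0}{|P|}\left(\frac N\varepsilon+B_{\rm all}(\Gamma)\right).$$
For blind detectors, the same holds with $B_{\rm blind}$ in place of $B_{\rm all}$. Both statements hold even if the detector sees the conditions and knows their distribution.

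## 4 Progressive Sampling with Anchors

We now match these bounds. Like PSP, our algorithm increases a sample size $m$ geometrically while it shrinks a set of active indices. At each stage it draws random *anchors* from the active set, and samples them more heavily. An index is accepted once the anchors predict it well enough to serve as control variates.

Anchors come in levels. Each level has twice as many conditions as the one before, half the allowance of anchors, and twice the tolerance for prediction error. No level therefore costs more than sampling the active indices themselves.

Let $C_0$ be a sufficiently large absolute constant, and put
$$L=\Bigl\lceil C_0\log_2\frac N{\varepsilon\delta}\Bigr\rceil,\qquad\theta=\frac{\varepsilon^2}{L^4}.$$
Let $m_*$ be the least power of two that is at least $L^4/\varepsilon$. To query an index means to query its profile. We write $\operatorname{avg}_Yf$ for the average of $f$ over a list $Y$ of conditions.

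**Algorithm 1 (Progressive Sampling with Anchors).** The mode is $\star\in\{\rm blind,all\}$.

1. Query every index at $m_*$ conditions, and split these into pairs $(y,y')$. Let $\hat v$ be the maximum over $i$ of the average of $\frac12(X_i(y)-X_i(y'))^2$. Let $M$ be the least power of two that is at least $\max\{m_*,\hat v/\theta\}$.
2. Let $A$ contain all indices. For $m=m_*,2m_*,\dots,M$, run the following stage if $A\neq\emptyset$.
   - **(a)** Put $n=|A|$ and $J=\log_2(M/m)$. For $0\le j\le J$, put $m_j=2^jm$ and $t_j=\theta m_j/L^2$.
   - **(b)** For each level $1\le j\le J$, draw $K_j=\lfloor\min\{n2^{-j},L^3\kappa_\star(t_0)\}\rfloor$ anchors from $A$, uniformly and with replacement.
   - **(c)** For each $i\in A$ and $1\le j\le J$, fit an affine function of the level-$j$ anchors' utilities to $X_i$. Clip it to $[-\frac12,\frac12]$ to obtain a predictor $g_{ij}$. The predictor *passes* if its mean squared error on $m$ test conditions is at most $\theta m_j$.
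   - **(d)** *Accept* each $i$ whose predictors all pass, and remove it from $A$. Using nested lists $Y_0\subseteq\dots\subseteq Y_J$ with $|Y_j|=m_j$, output
$$\hat\mu_i=\operatorname{avg}_{Y_0}X_i+\sum_{j=1}^J\bigl(\operatorname{avg}_{Y_j}g_{ij}-\operatorname{avg}_{Y_{j-1}}g_{ij}\bigr).\tag{1}$$

When $m=M$ we have $J=0$, so every remaining index is accepted. It remains to specify the fits, the tests, and the lists.

**Blind Mode.** Query all active indices at $m$ fresh conditions, and fit by least squares. Query them at $m$ more conditions for the tests. Let $Y_j$ consist of the first $m_j$ conditions drawn after the tests. To evaluate (1), keep querying each accepted index for $m$ further conditions, and each level-$j$ anchor for $m_j$ further conditions.

The next stage starts immediately after the tests, on the same stream of conditions. Estimates are completed as their data arrive. Since anchors are drawn only from active indices, an index that stops being queried is never needed again. This mode is therefore a pruning algorithm.

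**Unrestricted Mode ($\star=\rm all$).** Draw a fresh list $Y_J$ of $M$ conditions. For $j=J,\dots,1$, do the following.

1. Query the level-$j$ anchors on all of $Y_j$. Let $W\subseteq\mathbb R^{Y_j}$ be the span of these vectors and the constant vector.
2. Fit each active utility in $W$ by the procedure of Lemma C.3. This procedure queries conditions with probability proportional to their leverage for $W$.
3. Test on $m$ independent uniform draws from $Y_j$.
4. Pair consecutive entries of $Y_j$. Form $Y_{j-1}$ by keeping one entry of each pair, chosen by a fresh fair coin.

The second step is the only one that selects conditions according to the utilities observed at them.

**Correctness and Efficiency.** Correctness rests on the tests, and needs no assumption about factors.

**Theorem 4.1 (Correctness).** Algorithm 1 is correct in both modes.

A stage costs $O(Lnm)$ queries. The next lemma says that an expensive stage removes most of the active indices.

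**Lemma 4.1 (Progress).** Condition on the history before a stage. If $nm\ge L^9B_\star(\Gamma)$, then the expected number of indices still active after the stage is at most $n/4$.

**Theorem 4.2 (Efficiency).** On every game $\Gamma$, Algorithm 1 in mode $\star$ makes
$$O\!\left(L^5\frac N\varepsilon+L^{11}B_\star(\Gamma)\right)$$
queries in expectation. With probability at least $1-\delta$, it draws $O\bigl(L^5(1/\varepsilon+\|v\|_\infty/\varepsilon^2)\bigr)$ conditions.

Define the *minimax query complexity* of a class as the infimum, over correct algorithms, of the worst expected number of queries on the class. Theorems 3.1, 4.1, and 4.2 immediately give the following.

**Corollary 4.1 (Minimax Query Complexity).** The minimax query complexity of any factor class $\mathcal C$ is
$$\tilde\Theta\Bigl(N/\varepsilon+\sup_{\Gamma\in\mathcal C}B_{\rm all}(\Gamma)\Bigr).$$
Among blind algorithms, and also among pruning algorithms, it is
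$$\tilde\Theta\Bigl(N/\varepsilon+\sup_{\Gamma\in\mathcal C}B_{\rm blind}(\Gamma)\Bigr).$$

## 5 Examples

### 5.1 Games of Low Rank

**Corollary 5.1 (Low Rank).** Let $1\le r\le\min\{N,\varepsilon^{-2}\}$ be an integer. For games whose covariance has rank at most $r$, the minimax query complexities of unrestricted and of blind algorithms are, respectively,
$$\tilde\Theta\!\left(\frac N\varepsilon+Nr+\frac r{\varepsilon^2}\right)\qquad\text{and}\qquad\tilde\Theta\!\left(\frac{N\sqrt r}\varepsilon+\frac r{\varepsilon^2}\right).$$
The worst-case cost of PSP on this class, with a fixed geometric ratio, is $\tilde\Theta(N/\varepsilon^2)$.

Taking $r=\lfloor1/\varepsilon\rfloor$ and $N\ge\varepsilon^{-2}$ gives the table in the introduction. No factor class separates the two models by more, up to polylogarithmic factors, because Observation 2.1 gives
$$B_{\rm blind}\le\varepsilon^{-1/2}\sqrt{(N/\varepsilon)B_{\rm all}}\le\tfrac12\varepsilon^{-1/2}\bigl(N/\varepsilon+B_{\rm all}\bigr).$$

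### 5.2 First-Price Auctions

Low rank is not necessary for large savings. Consider two bidders whose values $(y_1,y_2)\in[0,1]^2$ have an arbitrary joint distribution. Bidder $p$ chooses $\alpha_p$ from a finite subset of $(0,1]$ and bids $\alpha_py_p$. The higher bid wins and is paid, with ties going to bidder 1. Shift utilities by $-\frac12$ to meet Assumption 1.

**Corollary 5.2 (Auctions).** On every such game, the unrestricted mode of Algorithm 1 makes $\tilde O(N/\varepsilon+\varepsilon^{-2})$ queries in expectation.

The algorithm achieves this without seeing the values or knowing the auction rules. The bound for PSP is of order $N/\varepsilon^2$ whenever a constant fraction of the utilities have constant variance.

## 6 Conclusion

The query bound of PSP can be improved polynomially by exploiting dependence that is unknown in advance. For linear factors, we have found the extent of this improvement up to polylogarithmic factors. Better pruning rules and estimators obtain part of it. The remainder requires inspecting a condition before deciding which profiles to simulate under it.

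Our optimality statements are minimax over factor classes. They do not assert optimality on each individual game, where nonlinear structure may allow further savings. We have also made no attempt to optimize the powers of $L$, which would have to be reduced for practical use.

## A Proofs about Factor Complexity

*Proof of Observation 2.1.* Only $t<\frac14$ contributes to the suprema, and there $\kappa_0\le\kappa_{\rm blind}\le\kappa_{\rm all}$. This orders the three rates. If $v_{(1)}\ge v_{(2)}\ge\cdots$ are the sorted variances, then $\varepsilon^2B_0=\max_nnv_{(n)}$. This is at most $\sum_iv_i$. Summing $v_{(n)}\le\varepsilon^2B_0/n$ gives the reverse bound.

For the last claim, let $t<\frac14$. Since $t^2\le t$ and $\kappa_{\rm blind}(t)=\kappa_{\rm all}(t^2)$,
$$F\bigl(t,\kappa_{\rm blind}(t)\bigr)\le F\bigl(t^2,\kappa_{\rm all}(t^2)\bigr)\le\min\Bigl\{N,\frac{\varepsilon^2B_{\rm all}}{t^2}\Bigr\}\le\frac\varepsilon t\sqrt{NB_{\rm all}}.$$
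Multiply by $t/\varepsilon^2$. ∎

## B Proofs of the Lower Bounds

In all the games below, conditions are uniform on $[0,1]$, and only player 1 has nonzero utilities. The detector may see the conditions and know the intervals that we define. Let $q_s$ count its queries to profile $s$.

*Proof of Lemma 3.1.* Split $[0,1]$ into $d=\lfloor1/(10\varepsilon)\rfloor$ equal intervals, and fix $s$. Compare the zero game with the game in which player 1 receives $\frac12$ at $s$ on one uniformly chosen interval. The exceptional mean is $1/(2d)\ge5\varepsilon$.

Run the detector on both games with the same conditions and coins. The runs agree unless the run on the zero game queries $s$ inside the chosen interval. This has probability at most $\mathbb Eq_s/d$, with the expectation taken on the zero game. The probabilities of answering "zero" differ by at least $\frac12$, so $\mathbb Eq_s\ge d/2\ge1/(40\varepsilon)$. Sum over $s$. ∎

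*Proof of Lemma 3.2.* For an unrestricted detector, set $(a,\eta)=(\sqrt t,1)$. For a blind one, set $(a,\eta)=(\frac12,4t)$. In both cases $a\le\frac12$, $\eta\le1$, $a^2\eta=t$, and $a\eta\ge2t\ge40\varepsilon$. Put
$$h=\Bigl\lfloor\frac{a\eta}{40\varepsilon}\Bigr\rfloor\ge\frac{a\eta}{80\varepsilon},\qquad d=16h^2.$$
Then $d\le a^2\eta^2/(100\varepsilon^2)$. This is at most $\kappa_{\rm all}(t)$ in the first case, and at most $\kappa_{\rm blind}(t)$ in the second.

*The games.* Choose $d$ disjoint intervals of length $\eta/d$, called shocks, and choose $n$ profiles. Give each chosen profile $s$ a vector $\sigma_s\in\{\pm1\}^d$. Player 1 receives $a\sigma_{s,k}$ at $s$ under shock $k$. All other utilities are zero.

At most $n$ utilities are nonconstant, and each has second moment at most $a^2\eta=t$. The centered utilities lie in the span of the $d$ centered shock indicators. So every such game has the three listed properties.

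Under the law $\mathbb P_0$, the vectors $\sigma_s$ are independent and uniform among those with $d/2$ positive entries. Then $\mu=0$. The law $\mathbb P_s$ is the same, except that $\sigma_s$ has $d/2+h$ positive entries. The mean at $s$ is then $2ha\eta/d=a\eta/(8h)\ge5\varepsilon$.

*Many signs must be read.* Fix a chosen profile $s$, and let $R_s$ count the distinct shocks at which it is queried. The entries of $\sigma_s$ are exchangeable and independent of everything else. We may therefore generate them in the order in which they are first queried, by drawing from an urn without replacement.

Consider any history of $j<d/4$ draws. Under $\mathbb P_0$, the next sign is positive with some probability $p\in[\frac13,\frac23]$. Under $\mathbb P_s$, this probability is $p'=p+h/(d-j)$. The relative entropy of this draw is at most
$$\frac{(p'-p)^2}{p(1-p)}\le\frac92\Bigl(\frac{4h}{3d}\Bigr)^2=\frac{8h^2}{d^2}.$$
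By the chain rule, the first $d/4$ draws have relative entropy at most $2h^2/d=\frac18$. By Pinsker's inequality, their laws are within $\frac14$ in total variation.

Let $E$ be the event that the detector answers "zero" with $R_s\le d/4$. It is determined by these draws, together with independent randomness that has the same law under $\mathbb P_0$ and $\mathbb P_s$. Hence $\mathbb P_0(E)\le\mathbb P_s(E)+\frac14\le\frac12$. Under $\mathbb P_0$, the detector answers "zero" with probability at least $\frac34$. It follows that $\mathbb P_0(R_s>d/4)\ge\frac14$, and so $\mathbb E_0R_s\ge d/16=h^2$.

*The cost of reading them.* In both cases,
$$\mathbb E_0R_s\le\eta\,\mathbb E_0q_s.$$
This is trivial when $\eta=1$. For a blind detector,
$$R_s\le\sum_r\mathbf 1\{s\in A_r\}\,\mathbf 1\{y_r\text{ lies in a shock}\},$$
and the fresh condition $y_r$ is independent of $A_r$. Taking expectations proves the inequality.

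Therefore
$$\mathbb E_0q_s\ge\frac{h^2}\eta\ge\frac{a^2\eta}{6400\varepsilon^2}=\frac t{6400\varepsilon^2}.$$
Sum over the $n$ chosen profiles. Some game in the support of $\mathbb P_0$ costs at least the average. ∎

*Proof of Theorem 3.1.* Let $\kappa$ and $B$ be the budget and rate for the model in question. The zero game lies below $\Gamma$, and by Lemma 3.1 it costs at least $N/(40|P|\varepsilon)$. This suffices if $B\le40N/\varepsilon$.

Otherwise, choose $t$ with $tF_\Gamma(t,\kappa(t))/\varepsilon^2\ge B/2$. Since $F_\Gamma\le N$, we have $20\varepsilon<t<\frac14$. Put
$$n=\min\{|S|,F_\Gamma(t,\kappa(t))\}\ge F_\Gamma(t,\kappa(t))/|P|.$$
Lemma 3.2 gives a game $\Gamma'$ that costs at least $B/(12800|P|)$ queries. It remains to check that $\Gamma'\preceq\Gamma$.

Fix $(t',K)$. If $t'\ge t$, then $F_{\Gamma'}(t',K)=0$. If $t'<t$, let $V$ attain $F_\Gamma(t',K)$, and distinguish two cases.

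- If $\dim V\le\kappa(t)$, then $V$ is feasible for $F_\Gamma(t,\kappa(t))$. Hence $F_\Gamma(t',K)\ge F_\Gamma(t,\kappa(t))\ge n$. The zero subspace shows that $F_{\Gamma'}(t',K)\le n$.
- If $\dim V>\kappa(t)$, then $K>\kappa(t)$, so the span of all centered utilities of $\Gamma'$ is feasible. Hence $F_{\Gamma'}(t',K)\le\kappa(t)<\dim V\le F_\Gamma(t',K)$. ∎

## C Anchors and Regression

The first lemma shows that random anchors can stand in for unknown factors.

**Lemma C.1 (Random Anchors).** Let $x_1,\dots,x_n$ have norm at most 1 in a Hilbert space, and let $0<t\le1$. Suppose that all but $b$ of them are within squared distance $t$ of a $k$-dimensional subspace $V$. Draw $z_1,\dots,z_{K+1}$ from them, independently and uniformly. Then
$$\mathbb P\bigl(\operatorname{dist}^2(z_{K+1},\operatorname{span}(z_1,\dots,z_K))>4t\bigr)\le\frac bn+\frac{k\log_2(1/t)}{K+1}.$$

*Proof.* Call a draw *new* if it is within squared distance $t$ of $V$, but at squared distance more than $4t$ from the span of the earlier draws. Suppose that there are $r\geq 1$ new draws. By Gram–Schmidt, their Gram determinant is at least $(4t)^r$.

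Let $T$ multiply $V$ by $\sqrt t$ and fix $V^\perp$. It has $k$ singular values equal to $\sqrt t$, and all others equal to 1. It therefore multiplies any Gram determinant by at least $t^k$. Each new draw $z$ satisfies $\|Tz\|^2\le2t$. Hadamard's inequality gives $t^k(4t)^r\le(2t)^r$, so $r\le k\log_2(1/t)$.

The probability that $z_j$ is new is nonincreasing in $j$, because the span grows. So $z_{K+1}$ is new with probability at most $k\log_2(1/t)/(K+1)$. It is one of the $b$ exceptions with probability $b/n$. ∎

For the blind mode we use the noiseless case of a standard bound for truncated least squares.

**Lemma C.2 ([6, Theorem 11.3]).** There is an absolute constant $C_1$ with the following property. Let $Z$ be a random vector, $f$ a function with $|f|\le\frac12$, and $W$ a linear space of functions of dimension at most $k$. Fit $f$ in $W$ by least squares on $m$ independent copies of $Z$, and clip the fit to $[-\frac12,\frac12]$. The result $g$ satisfies
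$$\mathbb E\|f-g\|^2\le8\inf_{w\in W}\|f-w\|^2+C_1\frac{k(1+\ln m)}m,$$
where norms are in $L^2$ of the law of $Z$.

For the unrestricted mode, choosing the conditions removes the term $k/m$. The iteration is of the type used in [16, 8], and we include its short proof.

**Lemma C.3 (Regression at Chosen Conditions).** Let $Y$ be a finite list, with norm $\|x\|^2=\operatorname{avg}_Yx^2$. Let $W\subseteq\mathbb R^Y$ be a known subspace of dimension $k\ge1$. By reading at most $2kL$ entries of $x\in[-\frac12,\frac12]^Y$, one can compute $z\in W$ with
$$\mathbb E\|x-z\|^2\le2\operatorname{dist}^2(x,W)+2^{-L}.$$

*Proof.* Let $\Pi$ be the orthogonal projector onto $W$, and let $e_y$ denote a coordinate vector. The leverages $\Pi_{yy}$ sum to $k$, so $p_y=\Pi_{yy}/k$ is a distribution. Start at $z=0$. In each of $L$ rounds, draw $y_1,\dots,y_{2k}$ independently from $p$, and replace $z$ by
$$z'=z+\frac1{2k}\sum_{l=1}^{2k}\frac{(x-z)_{y_l}}{p_{y_l}}\,\Pi e_{y_l}.$$
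If $p_y=0$, then $\Pi e_y=0$. Hence $\mathbb E[z'\mid z]=z+\Pi(x-z)=\Pi x$. Since $\|\Pi e_y\|^2=\Pi_{yy}/|Y|$,
$$\mathbb E\bigl[\|z'-\Pi x\|^2\mid z\bigr]\le\frac1{2k}\sum_{y:\,p_y>0}\frac{(x-z)_y^2\,\Pi_{yy}}{p_y|Y|}\le\frac12\|x-z\|^2.$$
By Pythagoras, $\mathbb E\|x-z'\|^2\le\operatorname{dist}^2(x,W)+\frac12\mathbb E\|x-z\|^2$. Iterating proves the claim. ∎

## D Proofs of Correctness and Efficiency

Take $C_0$ large enough that $1/\theta\le2^{L-1}$, that $4NL^2e^{-L}\le\delta$, and that $L$ exceeds the absolute constants required below. Since $\hat v\le\frac12$ and $m_*\le1/\theta$, we always have $M\le1/\theta$. So there are at most $L$ stages, and in each of them
$$J+1\le L,\qquad1+\ln m\le L,\qquad\theta m^2\ge L^4,\qquad2^{-L}\le t_j\le1.\tag{2}$$

We use three standard tail bounds.

- **Chernoff.** Let $\bar\xi$ average $r$ independent copies of $\xi\in[0,1]$, with mean $a$. Each of the events $\bar\xi<a/2-L/r$ and $\bar\xi>2a+L/r$ has probability at most $e^{-L}$. This follows from $\mathbb Ee^{-\xi}\le e^{-a/2}$ and $\mathbb Ee^{\xi}\le e^{2a}$.
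- **Bernstein.** Consider an average of $r$ independent copies of a variable in $[-1,1]$ with variance $\sigma^2$. It is within $\sqrt{2\sigma^2L/r}+2L/r$ of its mean, except with probability $2e^{-L}$.
- **Hoeffding.** For independent fair signs, $|\sum_l\pm a_l|\le\sqrt{2L\sum_la_l^2}$, except with probability $2e^{-L}$.

Let $\mathrm{err}_{ij}$ be the mean of $(X_i-g_{ij})^2$, taken under $\mathscr D$ in the blind mode and over $Y_j$ in the unrestricted mode. In both modes, the test averages $m$ conditionally independent variables in $[0,1]$ with mean $\mathrm{err}_{ij}$.

### D.1 Correctness Proof

*Proof of Theorem 4.1.* Apply Chernoff's bound to the $m_*/2$ initial pairs, at an index of largest variance. Since $2L/m_*\le\theta m_*$, we obtain
$$\|v\|_\infty\le2\hat v+2\theta m_*\le4\theta M,\tag{3}$$
except with probability $e^{-L}$. Assume (3) from now on.

Call $g_{ij}$ *accurate* if $\mathrm{err}_{ij}\le4\theta m_j$. By (2), an inaccurate predictor has $\mathrm{err}_{ij}/2-L/m>\theta m_j$, so it passes with probability at most $e^{-L}$.

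Fix a stage and an index $i$. We write $\hat\mu_i-\mu_i$ as a sum of $J+1$ terms. For each term, we show that the following event has probability at most $2e^{-L}$: all predictors of $i$ are accurate, and the term exceeds $9\sqrt{\theta L}$ in absolute value. We use $L/m\le\sqrt{\theta L}$, which follows from (2).

*Blind mode.* Put $g_{i0}=X_i$ and $g_{i,J+1}=0$. Then (1) becomes
$$\hat\mu_i=\sum_{j=0}^J\operatorname{avg}_{Y_j}(g_{ij}-g_{i,j+1}).$$
Condition on the history through the tests, and suppose that the predictors are accurate. Each $Y_j$ is then a sample of $m_j$ independent conditions, and the means of the summands add up to $\mu_i$.

For $j<J$, the variance of $g_{ij}-g_{i,j+1}$ is at most
$$\bigl(\sqrt{4\theta m_j}+\sqrt{8\theta m_j}\bigr)^2\le24\theta m_j.$$
For $j=J$, it is at most $(\sqrt{v_i}+\sqrt{4\theta M})^2\le16\theta M$, by (3). Bernstein's inequality bounds each deviation by $(\sqrt{48}+2)\sqrt{\theta L}\le9\sqrt{\theta L}$, as required.

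*Unrestricted mode.* Put $e_j=X_i-g_{ij}$. Then
$$\hat\mu_i-\mu_i=\bigl(\operatorname{avg}_{Y_J}X_i-\mu_i\bigr)+\sum_{j=1}^J\bigl(\operatorname{avg}_{Y_{j-1}}e_j-\operatorname{avg}_{Y_j}e_j\bigr).$$
Bernstein's inequality and (3) handle the first term. For term $j$, condition on everything before the coins that halve $Y_j$. This fixes $e_j$, and the term equals
$$\frac1{m_j}\sum_{\text{pairs }(y,y')}\pm\bigl(e_j(y)-e_j(y')\bigr),$$
with independent fair signs. If $g_{ij}$ is accurate, the squared coefficients sum to at most $2\,\mathrm{err}_{ij}/m_j\le8\theta$. Hoeffding's inequality gives the bound $4\sqrt{\theta L}$.

*Union bound.* The failure probabilities total at most $(1+3NL^2)e^{-L}\le\delta$. Outside these events, each accepted index has only accurate predictors. Its error is then at most
$$9L\sqrt{\theta L}=9\varepsilon/\sqrt L\le\varepsilon,$$
provided that $L\ge81$. Every index is accepted by the stage $m=M$. ∎

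### D.2 Efficiency Proof

*Proof of Lemma 4.1.* Write $B=B_\star(\Gamma)$ and $\kappa=\kappa_\star$. Since $t_j=\varepsilon^2m_j/L^6$, the hypothesis gives
$$F\bigl(t_j,\kappa(t_j)\bigr)\le\frac{\varepsilon^2B}{t_j}=\frac{L^6B}{m_j}\le\frac{n2^{-j}}{L^3}\qquad(0\le j\le J).\tag{4}$$
Choose $i\in A$ uniformly, independently of the algorithm, and fix a level $j\ge1$. Let $\rho_{ij}$ be the least mean squared error under $\mathscr D$ of an affine predictor of $X_i$ from the level-$j$ anchors.

*The anchors usually suffice.* We claim that
$$\mathbb P(\rho_{ij}>4t_j)\le2/L^2.\tag{5}$$
Apply Lemma C.1 to the centered active utilities, choosing the subspace as follows.

- If $n2^{-j}\le L^3\kappa(t_0)$, then $K_j+1>n2^{-j}$. Use the threshold $t=t_j$ and a subspace attaining $F(t_j,\kappa(t_j))$. By (4), $b/n\le L^{-3}$ and $k/(K_j+1)\le L^{-3}$.
- Otherwise $K_j+1>L^3\kappa(t_0)$. Use the threshold $t=t_0\le t_j$ and a subspace attaining $F(t_0,\kappa(t_0))$. Then $b/n\le L^{-3}$ by (4), and $k/(K_j+1)\le L^{-3}$ because $k\le\kappa(t_0)$.

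In both cases $\log_2(1/t)\le L$ by (2), which proves (5).

*The fit is nearly as good as the anchors allow.* We claim that, for an absolute constant $C_2$,
$$\mathbb E[\mathrm{err}_{ij}\mid i,\text{anchors}]\le8\rho_{ij}+C_2t_0.\tag{6}$$
In the blind mode, apply Lemma C.2 with $Z$ the vector of all utilities, and $W$ the affine functions of the anchor coordinates. By (2),
$$\frac{(K_j+1)(1+\ln m)}m\le\frac{L^4t_0^2}{\varepsilon^2m}+\frac Lm=\frac{t_0}{L^2}+\frac Lm\le2t_0.$$

In the unrestricted mode, the halving coins are independent of the conditions and the anchors. So $Y_j$ is a sample of independent conditions, independent of the anchors. The expected squared distance of $X_i$ from $W$ on $Y_j$ is therefore at most $\rho_{ij}$. Clipping cannot increase the error, so Lemma C.3 gives the bound $2\rho_{ij}+2^{-L}\le2\rho_{ij}+t_0$. This proves (6).

*Acceptance.* The test threshold is $\theta m_j=L^2t_j$. By (5), (6), and Markov's inequality, $g_{ij}$ fails its test with probability at most $(34+C_2)/L^2$. There are at most $L$ levels. So $i$ stays active with probability at most $(34+C_2)/L\le\frac14$. ∎

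*Proof of Theorem 4.2.* We first bound the cost of a stage. The level-$j$ anchors cost $K_jm_j\le nm$ queries. In the blind mode, each active index costs at most $3m$ more. In the unrestricted mode, $K_j\le L^3t_0/\varepsilon^2=m/L^3$, so each fit costs at most $2(K_j+1)L\le m$ queries. Each test costs $m$, as does each average over $Y_0$. In either mode, a stage costs at most $4Lnm$.

Let $Z_\ell$ be the value of $nm$ at stage $\ell$, and zero after termination. Always $Z_{\ell+1}\le2Z_\ell$. If $Z_\ell\ge L^9B_\star$, then Lemma 4.1 bounds the conditional mean of $Z_{\ell+1}$ by $Z_\ell/2$. Hence
$$\mathbb EZ_{\ell+1}\le\tfrac12\mathbb EZ_\ell+2L^9B_\star.$$
Summing over at most $L$ stages gives $\sum_\ell\mathbb EZ_\ell\le2Z_1+4L^{10}B_\star$. Finally, $Z_1=Nm_*\le2NL^4/\varepsilon$, and step 1 costs at most $Z_1$. This proves the query bound.

By Chernoff's bound, $\hat v\le2\|v\|_\infty+\theta m_*$, except with probability $Ne^{-L}\le\delta$. In that case $M\le4\|v\|_\infty/\theta+2m_*$. Both modes draw $O(LM)$ conditions, which proves the data bound. ∎

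## E Proofs for the Examples

*Proof of Corollary 5.1.* If the rank is at most $r$, then $F(t,K)\le r$ whenever $K\ge r$. Split each supremum according to whether $\kappa(t)\ge r$. This gives
$$B_{\rm all}\le\max\Bigl\{Nr,\frac r{4\varepsilon^2}\Bigr\},\qquad B_{\rm blind}\le\max\Bigl\{\frac{N\sqrt r}\varepsilon,\frac r{4\varepsilon^2}\Bigr\}.$$
Theorem 4.2 gives the upper bounds.

We obtain each term of the lower bounds up to a factor $O(|P|)$. Lemma 3.1 gives $N/\varepsilon$. Lemma 3.2 with $t=\frac14$ and $n=\min\{r,|S|\}$ gives $r/\varepsilon^2$, since the rank is at most $n$. For the remaining terms, take $n=|S|$, with $t=r\varepsilon^2/4$ in the unrestricted model and $t=\varepsilon\sqrt r/4$ in the blind one. Then $t\le\frac14$ and $\kappa(t)\le r$. If $t\ge20\varepsilon$, Lemma 3.2 gives $Nr$ and $N\sqrt r/\varepsilon$, respectively. Otherwise these terms are $O(N/\varepsilon)$.

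The upper bound for PSP is that of [3]. For its lower bound, let all utilities equal the same fair coin, with values $\pm\frac12$. This game has rank one. PSP first checks its confidence radii after at least $2/(3\varepsilon)>50$ samples. By Hoeffding's inequality, the sample mean stays in $[-\frac14,\frac14]$ at all sizes $m>50$, with probability at least $1-\sum_{m>50}2e^{-m/8}>\frac12$. On this event the empirical variance exceeds $\frac18$ at every check. Both confidence radii used by PSP are then at least $1/(2\sqrt m)$. So it prunes no profile before $m\ge1/(4\varepsilon^2)$. ∎

*Proof of Corollary 5.2.* Fix $0<t\le1$ and a bidder $p$. Before the shift, that bidder's utility is $(1-\alpha_p)y_p\mathbf 1_E$, where $E$ is the event that $p$ wins. These events depend only on $\alpha_1/\alpha_2$, and they are nested.

Group the events by the value of $\lfloor\mathbb P(E)/t\rfloor$. There are at most $2/t$ groups, and two events in one group differ on a set of probability at most $t$. Choose one event $E'$ from each group, and use the centered version of $y_p\mathbf 1_{E'}$ as a factor. Every utility of $p$ then has residual variance at most $t$.

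Taking both bidders together, $F(t,K)\le4/t$ whenever $K\ge4/t$. The budget $t/\varepsilon^2$ is at least $4/t$ when $t\ge2\varepsilon$. Hence $B_{\rm all}\le\max\{2N/\varepsilon,\,4/\varepsilon^2\}$, and Theorem 4.2 applies. ∎
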